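\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\case}[1]{\smallskip\noindent\textbf{\boldmath #1}}

\title{Playing Tron on unweighted trees and weighted cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the game \texttt{Tron}, Alice and Bob grow disjoint paths in a graph whose vertex weights sum up to $1$. Hoske, Rollin, Ueckerdt and Walzer proved that on trees Bob, the second player, cannot force a lead of more than $1/5$. For unweighted trees we improve this bound to $1/10$, which is best possible and confirms their conjecture. We also disprove their conjecture that the bound $1/5$ holds for weighted cycles: there the optimal constant lies between $5/21$ and $1/3$.
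\end{abstract}

\maketitle

\section{Introduction}

In many games on graphs the first move is a burden, since it reveals a position that the opponent can exploit. We study how heavy this burden can be in \texttt{Tron}, a game introduced by Bodlaender and Kloks~\cite{BK90}.

An \emph{instance} $(G,w)$ is a graph with non-negative vertex weights of total sum $1$. It is \emph{unweighted} if all weights are equal. Alice claims a start vertex, and then Bob claims another one. From then on they alternate, Alice first, each claiming a free neighbor of the vertex he or she claimed last. A player who is stuck is skipped, and the game ends when both are stuck. The \emph{outcome} is the weight of Bob's path minus the weight of Alice's path. Bob maximizes it, Alice minimizes it, and the outcome under optimal play is the \emph{value} $\Delta(G,w)$. The extremal question is the following.
\begin{center}
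\emph{How large can $\Delta(G,w)$ be on a given class of instances?}
\end{center}

Hoske, Rollin, Ueckerdt and Walzer~\cite{HRUW14} proved that the answer for weighted trees is $1/5$. To our knowledge this has remained the best upper bound for unweighted trees as well. They gave an unweighted tree on $40$ vertices with value $1/10$ and conjectured that no unweighted tree has a larger value. We prove this conjecture.

\begin{theorem}\label{thm:main}
Every unweighted tree has value at most $1/10$. For every integer $j\geq 0$ there is an unweighted tree on $60j+40$ vertices with value exactly $1/10$.
\end{theorem}

Alice may use her unweighted strategy for any weights. Hence the bound of~\cite{HRUW14} for a weighted tree on $n$ vertices is refined to
\[
\Delta(T,w)\leq\min\Big\{\frac15,\ \frac1{10}+\sum_{v\in V(T)}\Big|w(v)-\frac1n\Big|\Big\}.
\]
The only other conjecture in~\cite{HRUW14} states that weighted cycles have value at most $1/5$. This one is false.

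\begin{theorem}\label{thm:cycle}
There is a weighted cycle with value at least $5/21$. Every weighted cycle has value at most $1/3$.
\end{theorem}

The two theorems are proved in Sections~\ref{sec:tree} and~\ref{sec:cycle}. Section~\ref{sec:open} contains open problems.

\subsection*{Related work}
Bodlaender and Kloks~\cite{BK90} showed how to find the winner on unweighted trees in polynomial time. Miltzow~\cite{M12} proved that this problem is PSPACE-complete for general graphs, and constructed graphs in which Bob claims all but a constant number of vertices. He also observed that on a tree Alice can claim at least half as many vertices as Bob. The analogous extremal question for Winkler's \texttt{Pizza Game}, which is played on a weighted cycle, was answered in~\cite{CKMSV09,KMU11}.

We take two ideas from~\cite{HRUW14}. One is to split the tree at an edge across which Bob answers in both directions. The other is to add up inequalities coming from several strategies of Alice, a method also used in~\cite{KMU11}. What is specific to unweighted trees is that Alice gains weight merely by walking towards Bob. To stay ahead he needs side branches, and we count their vertices.

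\section{Proof of Theorem~\ref{thm:main}}\label{sec:tree}

Let $T$ be a tree on $n$ vertices in which, wherever Alice starts, Bob can claim at least $k\geq1$ vertices more than she does. We have to show $n\geq10k$. Until the end of Subsection~\ref{sub:combine} we assume for a contradiction that
\[
n<10k.
\]
Subsection~\ref{sub:replies} describes the paths that Bob needs. In Subsection~\ref{sub:partition} we split $T$ into two sides, and in Subsection~\ref{sub:second} we test each side with one more start vertex. Subsection~\ref{sub:combine} combines the resulting bounds, and Subsection~\ref{sub:tight} gives the extremal trees.

We identify paths with their vertex sets and write $[u,v]$ for the path from $u$ to $v$, so that $|[u,v]|=\dist(u,v)+1$.

\subsection{Replies and pockets}\label{sub:replies}

For every start vertex $s$ of Alice fix a strategy with which Bob wins by at least $k$. Root $T$ at $s$ and let $b$ be Bob's start vertex. Fix a play, the \emph{chase}, in which Alice walks towards $b$ as long as she can. Let $Q$ be Bob's final path in the chase and $f$ its vertex closest to $s$. Put $Y=Q\setminus[b,f]$, and let $F$ consist of $f$ and its descendants. All these objects depend on $s$.

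\begin{lemma}\label{lem:reply}
For every start vertex $s$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\dist(b,f)<\dist(s,f)$, $\ |Q|\geq\dist(s,f)+k$ and $|Y|\geq k$.
\item $|[b,v]|\leq\dist(s,f)+\dist(f,v)$ for every vertex $v$. Thus $|[b,v]|\leq\dist(s,v)$ if $v\in F$, and in particular if $[b,v]$ meets $Y$.
\item For every $x\notin F$ there is a path that starts at $b$, avoids $[s,x]$ and has at least $|[s,x]|+k$ vertices. We call it the \emph{reply to $x$}.
\end{enumerate}
\end{lemma}
\begin{proof}
In the chase Bob reaches $f$ before Alice although he moves second, and Alice claims $[s,f]\setminus\{f\}$. This gives the first two statements of~(a), which imply the third one and~(b).

For~(c) let Alice walk towards $x$. The last common vertex $p$ of $[s,x]$ and $[s,b]$ is a proper ancestor of $f$. Until Alice claims $p$ the play agrees with the chase, and afterwards Bob is cut off from $[p,x]$. So Alice claims all of $[s,x]$, and Bob's final path is as required.
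\end{proof}

Given $s$ and $x\notin F$, let $C$ be the component of $T-[s,x]$ containing $b$. It contains $F$ and the reply to $x$. Let $p$ be the vertex of $[s,x]$ adjacent to $C$, and call $\dist(p,v)$ the \emph{depth} of $v\in C$. Let $\rho$ be the largest depth in $C$ and put
\[
\tau=\dist(s,p),\qquad m=|[s,x]|+k-\rho.
\]
We call $C$ a \emph{pocket} if $m>\tau$.

In a pocket, let $c\in C$ be a vertex farthest from $b$. The reply to $x$ shows that $|[b,c]|\geq\rho+m>\rho+\tau$. By Lemma~\ref{lem:reply}(b), $c\notin F$ and $[b,c]$ avoids $Y$. So the vertex $d$ of least depth on $[b,c]$ is a proper ancestor of $f$. We name the depths of these vertices as follows.
\[
\begin{array}{c|cccc}
\text{vertex}&b&f&c&d\\\hline
\text{depth}&D&q&h&t
\end{array}
\]
Moreover, let $\gamma=\rho-D\geq0$ and let $K$ be the largest depth in $C\setminus F$. The pocket is \emph{long} if $K+k\geq\rho$, and \emph{short} otherwise.

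\begin{lemma}\label{lem:pocket}
Every pocket $C$ satisfies
\begin{gather}
\rho\geq K\geq h\geq m+\gamma+2t-1,\label{eq:h}\\
\rho+\gamma\geq2k-\tau\quad\text{and}\quad K+\rho\geq m+2k-\tau,\label{eq:gamma}\\
|C|\geq\rho+m+k+t-1,\label{eq:basic}\\
|C|\geq2K+2k\quad\text{if $C$ is long},\label{eq:long}\\
|C|\geq K+m+2k\geq2m+2k.\label{eq:all}
\end{gather}
\end{lemma}
\begin{proof}
We get~\eqref{eq:h} from $D+h-2t+1=|[b,c]|\geq\rho+m$. Lemma~\ref{lem:reply}(a) gives $D\leq2q+\tau-1$ and $q+k\leq\rho$. These and~\eqref{eq:h} imply~\eqref{eq:gamma}. For~\eqref{eq:basic} count $[b,c]$, $Y$ and the $t-1$ proper ancestors of $d$ in $C$.

Let $C$ be long and let $v\in C\setminus F$ have depth $K$. The reply to $v$ lies in $C$ and has at least $\tau+K+1+k>\tau+\rho$ vertices, so it avoids $Y$. Counting this reply, $Y$ and $[s,v]\cap C$ gives~\eqref{eq:long}. Finally, \eqref{eq:all} follows from $K\geq m$, using~\eqref{eq:long} for long pockets and~\eqref{eq:basic} for short ones.
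\end{proof}

\subsection{Partitioning the tree}\label{sub:partition}

Following~\cite{HRUW14}, let every vertex $s$ select the incident edge that leads towards Bob's answer to $s$. Since $T$ has only $n-1$ edges, some edge $a\bar a$ is selected by both its ends. Removing it leaves two \emph{sides} $S\ni a$ and $\bar S\ni\bar a$. The depth of $v\in S$ is $\dist(\bar a,v)$, and that of $v\in\bar S$ is $\dist(a,v)$. Let $\rho$ and $\bar\rho$ be the largest depths in $S$ and $\bar S$, and put
\[
m=\bar\rho+k-\rho,\qquad\bar m=\rho+k-\bar\rho,\qquad\text{so that}\quad m+\bar m=2k.
\]
Let $L$ be the path from $\bar a$ to a deepest vertex of $\bar S$. If $m\geq1$, then $S$ is a pocket with $s=\bar a$, $[s,x]=L$ and $\tau=0$. From now on the symbols of Subsection~\ref{sub:replies} refer to this pocket. Barred symbols refer to $\bar S$, and symbols for any other pocket $C$ carry the subscript $C$. Every statement has a \emph{dual}, in which the two sides are exchanged.

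Suppose $m\geq1$. Let $I$ be the set of the $q-t-1$ inner vertices of $[d,f]$, and let $H$ be the component of $T-d$ containing $b$. Then $I\cup F\subseteq H$. By~\eqref{eq:h} and Lemma~\ref{lem:reply}(a),
\begin{equation}\label{eq:q}
m+2t-1\leq D\leq2q-1,\qquad|I|\geq\lceil m/2\rceil-1,\qquad K+2q\geq\rho+m.
\end{equation}
A path $P\not\subseteq F$ can meet $F$ only in a path descending from $f$. Hence
\begin{equation}\label{eq:miss}
|P\cap F|\leq\rho-q+1\leq q+\gamma\quad\text{and}\quad|Q\setminus P|\geq k-\gamma\qquad\text{if }P\not\subseteq F.
\end{equation}

We will also let Alice start at a vertex $u\in L$. Then $b',f',Q',Y',F'$ denote the objects belonging to the start vertex $u$, and we speak of \emph{$u$-replies}. Note that rooting $T$ at $u$ or at $\bar a$ gives the same ancestor relation on $S$.

\begin{lemma}\label{lem:balanced}
We have $1\leq m\leq2k-1$.
\end{lemma}
\begin{proof}
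By duality it suffices to exclude $m\geq2k$. In that case $S$ is a pocket with $h\geq2k+\gamma+2t-1$, and $|L|\geq\rho+k\geq3k+1$. By~\eqref{eq:q} and~\eqref{eq:miss}, every path misses at least $k-1-\gamma$ vertices of $H$. The reply to $c$ lies in $H$, so
\[
|H|\geq(h+1+k)+(k-1-\gamma)\geq4k+2t-1.
\]
Thus $|S|\geq6k$, and $W=L\cup[a,c]\cup H$ has at least $9k+4t-1$ vertices. Let $u\in L$ have depth $k$. We derive $n\geq10k$ in each of three cases.

\case{Case 1: $f'\in H$.}
The $u$-reply to $c$ lies in $H$ and has at least $h+2k$ vertices. This raises our bounds on $|H|$ and $|W|$ by $k-1$, which suffices.

\case{Case 2: $f'\notin H\cup[u,d]$.}
The last vertex of $Y$ is not in $F'$ and has depth at least $q+k\geq2k$. The $u$-reply to it has at least $4k$ vertices and avoids $[u,d]\cup H$. If it lies in $\bar S$, then $|\bar S|\geq5k$. Otherwise it lies in $S$, and $|S|\geq8k$. Either way $n\geq11k$.

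\case{Case 3: $f'\in[u,d]$.}
The $u$-reply $[b',v]$ to the last vertex of $L$ has at least $|L|+1>\rho+k$ vertices. By Lemma~\ref{lem:reply}(b), $v$ is not a descendant of $d$. At most $2\dist(u,d)-1=2k+2t-3$ vertices of this reply lie in $[u,d]\cup[f',b']$. The others lie on $[u,v]\setminus[u,d]$, in the component of $T-u$ containing $d$, and hence outside $W$. So $n\geq|W|+(3k+2)-(2k+2t-3)\geq10k$.
\end{proof}

Thus both sides are pockets, and~\eqref{eq:basic} yields
\begin{equation}\label{eq:other}
|S|\geq\bar\rho+2k\qquad\text{and}\qquad|\bar S|\geq\rho+2k.
\end{equation}

\begin{lemma}\label{lem:K}
If $S$ is long, then $K<2k$. Every deepest vertex of $S$ lies in $F$.
\end{lemma}
\begin{proof}
If $S$ is long, then~\eqref{eq:long} and~\eqref{eq:other} give $n\geq3K+4k$, so $K<2k$.

Suppose $x\in S\setminus F$ has depth $\rho$. Then $S$ is long and $\rho=K<2k$. The component $C$ of $T-[\bar a,x]$ containing $b$ satisfies $\tau_C+\rho_C\leq\rho$, so $m_C>\tau_C+k$ and $C$ is a pocket. By~\eqref{eq:gamma} we have $K_C\geq3k-\rho>k$, so $C$ is long. Now~\eqref{eq:long} gives $|S|\geq\rho+|C|\geq8k-\rho$, and~\eqref{eq:other} gives $n\geq10k$.
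\end{proof}

\subsection{A second start vertex}\label{sub:second}

By the dual of Lemma~\ref{lem:K}, the path $L$ passes through $\bar f$. From now on let $u\in L$ be the vertex of depth
\[
\xi=\min\{\lceil m/2\rceil,\bar q\}.
\]
Then $u\in[\bar a,\bar f]$, and every vertex of $S$ has distance at most $\rho+\xi-1$ from $u$. We have
\begin{equation}\label{eq:xi}
\xi\leq k,\qquad2\xi\leq m+1,\qquad|I|\geq\xi-1,\qquad\bar K+2\xi\geq2k.
\end{equation}
The last inequality follows from $\bar K\geq\bar m$ if $\xi=\lceil m/2\rceil$. Otherwise it follows from $\rho\geq k$ and the dual of~\eqref{eq:q}, which gives $\bar K+2\bar q\geq\rho+k$.

\begin{lemma}\label{lem:where}
We have $f'\in[u,\bar a]\cup S$.
\end{lemma}
\begin{proof}
Suppose not. Let $x$ be a deepest vertex of $S$. Then $x\notin F'$, and the component $C$ of $T-[u,x]$ containing $b'$ lies in $\bar S$. It is attached to a vertex of $[u,\bar a]$, say of depth $i$. Since $\rho_C\leq\bar\rho-i$, we get $m_C\geq\bar m+\xi+i>\tau_C$. So $C$ is a pocket. If $|\bar S\setminus C|\geq\bar K$, then~\eqref{eq:all} and~\eqref{eq:xi} give
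\[
n\geq(2m+2k)+\bar K+(2\bar m+2\xi+2k)\geq10k.
\]
Hence $|\bar S\setminus C|<\bar K$, so $C$ meets $L$ and is not contained in $\bar F$. This means that $i=\xi$ and $u\neq\bar f$. Then $2\xi\geq m$ and $m_C\geq2k$. Now $|C|\geq6k$ by~\eqref{eq:all} and $\bar\rho\geq\rho_C\geq2k$ by~\eqref{eq:h}. With~\eqref{eq:other} we again get $n\geq10k$.
\end{proof}

Let $R=[b',v]$ be the $u$-reply to the last vertex of $L$. Then
\begin{equation}\label{eq:R}
|R|\geq\bar\rho-\xi+1+k=\rho+m-\xi+1\geq\rho+\xi.
\end{equation}
So $v\notin S\cap F'$ by Lemma~\ref{lem:reply}(b). By Lemma~\ref{lem:where}, $R$ lies in the component of $T-u$ containing $S$, so $v\notin\bar F$. Therefore
\begin{equation}\label{eq:v}
v\in S\setminus F',\quad\text{or}\quad v\in\bar S\text{ and $v$ has depth at most }\bar K.
\end{equation}
We call the side $S$ \emph{blocked} if $f'\in[u,d]$.

\begin{lemma}\label{lem:blocked}
If $S$ is blocked, then $K+\bar K\geq m+2k$ and $\bar S$ is long.
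\end{lemma}
\begin{proof}
Suppose $v\in S\setminus F'$. Then $[b,v]$ passes through $d$ and then $f'$, so the choice of $c$ gives $\dist(f',v)\leq\dist(d,c)$. By Lemma~\ref{lem:reply}(b), $|R|\leq\dist(u,c)$, contradicting~\eqref{eq:R}. Hence $v\in\bar S$, and the same lemma together with~\eqref{eq:v} gives
\[
\rho+\xi\leq|R|\leq\dist(u,d)+\dist(d,v)\leq(\xi+t-1)+(t+\bar K-1).
\]
So $2t+\bar K\geq\rho+2$. With~\eqref{eq:h} and~\eqref{eq:gamma} we obtain $K+\bar K\geq m+\gamma+\rho\geq m+2k$.

Suppose $\bar S$ is short. Then $\bar K<\bar\rho-k=\rho-\bar m$, so $2t\geq\bar m+3$, and $K>2k$ by~\eqref{eq:h}. By Lemma~\ref{lem:K}, $S$ is short, so $\rho\geq3k$. Now~\eqref{eq:basic} and~\eqref{eq:other} give $n\geq2\rho+m+3k+t-1\geq9k+m+\bar m/2\geq10k$.
\end{proof}

\begin{lemma}\label{lem:types}
If $S$ is not blocked, then it has one of the following types.
\begin{enumerate}[label=(\Roman*)]
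\item $S$ is long and $|S|\geq K+m+2\xi+2k$.
\item $S$ is short, $|S|\geq2m+2\xi+2k$ and $|S|\geq\rho+m+k+\xi-1$.
\item $S$ is short, $2|S|\geq2\rho+\gamma+4m+3k-\bar K$ and $\bar K\geq k+m/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $S$ be long with $K>h$, and let $x\in S\setminus F$ have depth $K$. Then $x\in H$, as otherwise $x$ would be farther from $b$ than $c$ is. As in the proof of~\eqref{eq:long}, the path $[a,x]$, the reply to $x$ and $Y$ are disjoint. All three avoid the $h-t\geq m$ vertices of $[d,c]\setminus\{d\}$. So $|S|\geq2K+2k+m$, and $K\geq m+1\geq2\xi$ gives type~(I). From now on we assume that $K=h$ if $S$ is long.

By Lemma~\ref{lem:where} we have $f'\in S\setminus[a,d]$. We distinguish four cases.

\case{Case 1: $f'\notin I\cup F$.}
Then $F'$ is disjoint from $[a,f]\cup F$. Let $x\in F$ have depth $\rho$. The $u$-reply to $x$ lies in $S\setminus F$ and has at least $\xi+\rho+k$ vertices, so it avoids $Y'$. Counting $[a,x]$, this reply, $Y'$ and $Q\setminus[a,x]$, and using~\eqref{eq:miss}, we get
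\[
|S|\geq\rho+(\xi+\rho+k)+k+(k-\gamma)=\rho+D+\xi+3k\geq\rho+m+2\xi+2k.
\]
So $S$ has type~(I) or~(II).

\smallskip
In the other cases $F'\subseteq H$. Let $P\subseteq H$ be the $u$-reply to $c$, so $|P|\geq\xi+h+k$. By Lemma~\ref{lem:reply}(b) and our assumption on long sides,
\begin{equation}\label{eq:short}
\text{if $P$ ends in $F'$, then $h+k<\rho$ and $S$ is short.}
\end{equation}
Let $r$ be the number of vertices of $S$ outside $[a,c]\cup P$. By~\eqref{eq:h},
\begin{equation}\label{eq:r}
|S|=h+|P|+r\geq h+m+\xi+k+r+\gamma+2t-1.
\end{equation}
Hence $S$ has type~(I) or~(II) whenever both of the following hold:
\begin{align}
|S|&\geq\rho+m+k+\xi-1,\label{eq:goal1}\\
r&\geq k+\xi-1-\gamma.\label{eq:goal2}
\end{align}
For a long side, \eqref{eq:goal2} alone suffices.

\case{Case 2: $f'\in F$.}
Here $Q'\subseteq F$ and $|Q'|\geq q+\xi-1+k$. The set $([a,f]\cup[a,c])\setminus F$ has $\omega=q-1+h-t$ vertices. By~\eqref{eq:h} and~\eqref{eq:q}, $\omega\geq q-1+m+\gamma\geq m+\rho-q$. Adding $|Q'|$ gives~\eqref{eq:goal1}.

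If $P\not\subseteq F$, then $r\geq|Q'|-(q+\gamma)$ by~\eqref{eq:miss}. If $P\subseteq F$ and $P$ avoids $Y'$, then $r\geq|I|+k$. Both imply~\eqref{eq:goal2}.

Otherwise $P\subseteq F$ meets $Y'$, so $S$ is short by~\eqref{eq:short}. Put $\sigma=\max\{|P|,|Q'|\}$. A path in $F$ has at most $2(\rho-q)+1$ vertices, which gives the first of the inequalities
\[
2\omega-\sigma\geq2m-1\qquad\text{and}\qquad2\sigma-\omega\geq2\xi+2k+t.
\]
The second follows from $2\sigma\geq|P|+|Q'|$. Their sum shows $|S|\geq\omega+\sigma\geq2m+2\xi+2k$, so $S$ has type~(II).

\case{Case 3: $f'\in I$, and $b'$ lies in the component of $T-f'$ containing $f$.}
Then $Y'$ is disjoint from $[a,c]\cup I\cup F$. Counting $[b,c]$, $Y$ and $Y'$ gives $|S|\geq\rho+m+2k$, and thus~\eqref{eq:goal1}. If $P$ avoids $Y'$, then $r\geq k+\min\{|I|,k-\gamma\}$ by~\eqref{eq:miss}, which implies~\eqref{eq:goal2}.

Otherwise $P$ ends in $F'\setminus F$. Then $S$ is short, and Lemma~\ref{lem:reply}(b) gives $\xi+h+k\leq\xi-1+K$. So $\rho\geq K+k\geq m+2k$. Hence $|S|\geq2m+4k$, and $S$ has type~(II).

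\case{Case 4: $f'\in I$, and $b'$ is not in the component of $T-f'$ containing $f$.}
Let $e<q$ and $B$ be the depths of $f'$ and $b'$. If $P$ avoids $F$, then $r\geq|Q|\geq q+k$, which implies~\eqref{eq:goal2}. If $P$ meets $F$, then $P\subseteq F'$, so $S$ is short. In this case $P$ misses the inner vertices of $[d,f']$, and $r\geq(e-t-1)+(k-\gamma)$ by~\eqref{eq:miss}.

So we are done if $S$ is long, and we may assume that it is short. With either bound on $r$, \eqref{eq:r} gives
\[
|S|\geq h+m+\xi+2k+e-1.
\]
Counting $[b,c]$, $Y$ and $[f',b']\setminus\{f'\}$ gives
\[
|S|\geq\rho+m+k+B-e.
\]
Next we bound $|R|$ using~\eqref{eq:v}. If $v\in\bar S$, then $|R|\leq B+\bar K$. If $v\in S\setminus F'$, then $|R|=|[b,v]|+B-D\leq|[b,c]|+B-D\leq B+h-1$. With $M=\max\{h-1,\bar K\}$, \eqref{eq:R} therefore gives $B+\xi\geq\rho+m+1-M$. Adding the two bounds on $|S|$ now yields
\[
2|S|\geq2\rho+3m+3k+h-M.
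\]
Moreover $B\leq K<\rho-k$, so $M\geq m+k+2-\xi\geq k+m/2$. If $M=\bar K$, then $S$ has type~(III), because $h\geq m+\gamma$.

If $M=h-1$, then $\rho\geq h+k\geq2k+m/2$ and
\[
|S|\geq\rho+\tfrac32(m+k)\geq2m+\tfrac72k.
\]
By~\eqref{eq:other}, $n\geq\frac52m+\frac{15}2k$. So $m<k$ and $2\xi\leq k$, and the last display shows that $S$ has type~(II).
\end{proof}

\begin{lemma}\label{lem:full}
If $S$ has type~(I) or~(II), then $2\xi\geq m$.
\end{lemma}
\begin{proof}
Otherwise $\xi=\bar q$, and the dual of~\eqref{eq:q} gives $m>2\bar q>\bar m$ and $\bar K+2\xi\geq\rho+k$. So $m>k$, and $|\bar S|+2\xi\geq\rho+\bar m+3k$ by~\eqref{eq:all}. For type~(I) we get $n\geq K+\rho+7k\geq m+9k$ by~\eqref{eq:gamma}. For type~(II) we get $n\geq m+\rho+7k\geq2m+8k$, since $\rho\geq K+k\geq m+k$. Both contradict $n<10k$.
\end{proof}

\subsection{Combining the two sides}\label{sub:combine}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
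We apply Lemmas~\ref{lem:blocked}--\ref{lem:full} and their duals. Up to exchanging the sides there are four cases, and each contradicts $n<10k$.

\case{Case 1: $S$ is blocked.}
Then $K+\bar K\geq m+2k$ and $\bar S$ is long. If $\bar S$ has type~(I), then by~\eqref{eq:all}
\[
n\geq(K+m+2k)+(\bar K+2\bar m+2k)\geq2m+2\bar m+6k=10k.
\]
Otherwise $\bar S$ is blocked as well. Then both sides are long, and by symmetry we may assume $m\geq k$. Now~\eqref{eq:long} gives $n\geq2(K+\bar K)+4k\geq10k$.

\case{Case 2: Each side has type (I) or (II).}
Then $n\geq(3m+2k)+(3\bar m+2k)=10k$.

\case{Case 3: $S$ has type (III) and $\bar S$ has type (I).}
Using $\rho+\gamma\geq2k$, $\rho\geq m+k$ and $\bar K\geq\bar m$, we get
\begin{align*}
2n&\geq(2\rho+\gamma+4m+3k-\bar K)+(2\bar K+4\bar m+4k)\\
&=15k+(\rho+\gamma)+\rho+\bar K\geq20k.
\end{align*}

\case{Case 4: $S$ has type (III) and $\bar S$ has type (II) or (III).}
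As $\bar S$ is short, $\rho\geq\bar K+\bar m+1\geq3k-m/2+1$. Hence $2|S|\geq\rho+\bar m+4m+3k$, which gives
\[
|S|\geq4k+\tfrac54m.
\]
If $\bar S$ has type~(III), the dual bound holds too, and $n\geq8k+\frac52k$. If $\bar S$ has type~(II), then
\[
|\bar S|\geq\bar\rho+\bar m+k+\bar\xi-1\geq\rho+2k+\bar m/2-1\geq6k-m,
\]
and again $n\geq10k$.
\end{proof}

\subsection{Extremal trees}\label{sub:tight}

It remains to prove the second statement of Theorem~\ref{thm:main}. For $j\geq0$ put
\[
k=6j+4,\quad q=7j+6,\quad y=8j+5,\quad z=7j+4,\quad\rho=q+y.
\]
Let $S$ consist of a path $[a,f]$ on $q$ vertices, two pendant paths with $y$ new vertices each attached to $f$, and one pendant path $Z$ with $z$ new vertices attached to $a$. Join $S$ to a copy $\bar S$ by the edge $a\bar a$. The resulting tree has $2(q+2y+z)=10k$ vertices. We show that Bob wins by at least $k$. By symmetry Alice starts in $\bar S$, say at depth $i$.

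If she starts in $\bar Z$ or $i>k/2$, Bob starts at her neighbor towards $S$ and walks to a deepest vertex of $S$. If she starts in $\bar Z$, he wins by at least $\rho-z\geq k$. If $i>k/2$, he wins by at least $(i-1+\rho)-(\rho-i+1)\geq k$.

Otherwise she starts on $[\bar a,\bar f]$ with $i\leq k/2$. Bob starts on a pendant path at $f$, at distance $p=\min\{y,q+i-2\}\geq q-1$ from $f$. He walks to $f$ and arrives before Alice can. If her first step leads away from $S$, she claims at most $\rho$ vertices. Bob then continues through $a$ into $Z$ and claims $p+q+z\geq2q-1+z=\rho+k$ vertices. If her first step leads towards $S$, she claims at most $i+q-1$ vertices. Bob then continues into the other pendant path at $f$ and wins by at least
\[
(p+1+y)-(i+q-1)=\min\{2y+2-q-i,\ y\}\geq k.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
Bob's strategy still works if further leaves are attached to $f$. So for every $n\geq40$, the largest lead that he can force on a tree with $n$ vertices lies between $n/10-6$ and $n/10$ vertices.

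\section{Proof of Theorem~\ref{thm:cycle}}\label{sec:cycle}

\subsection{The lower bound}
Consider the cycle on $\mathbb Z_{298}$ in which consecutive residues are adjacent. We assign the following weights, and weight $0$ to all other vertices.
\[
\begin{array}{c|cccccc}
\text{vertex}&\pm20&\pm21&\pm100&\pm101&\pm102&\pm103\\\hline
\text{weight}&5&4&2&4&2&4
\end{array}
\]
The total weight before normalizing is $42$, so we must show that Bob can win by $10$. By symmetry Alice starts at some $x\in\{0,\dots,149\}$. Her first step goes up ($+$) or down ($-$) and fixes her direction for the rest of the game. Bob sees it before he chooses his own direction.

The table gives Bob's strategy. An entry such as ``$+$ to $-100$; $24:14$'' means that Bob walks up at least as far as $-100$ and collects weight at least $24$, while Alice collects at most $14$. Where Alice is also heading for Bob's target, the brackets give the number of steps he needs and the least number of steps she would need. Elsewhere his start vertex cuts her off from it.

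\begin{center}\small
\begin{tabular}{c|c|l|l}
$x$&Bob starts&Alice goes $+$&Alice goes $-$\\\hline
$0,\dots,20$&$100$&$+$ to $-100$; $24:9$&$+$ to $-100$; $24:14$ $(98,100)$\\
$21,\dots,70$&$20$&$-$ to $-103$; $26:16$ $(123,125)$&$-$ to $-103$; $26:4$\\
$71,\dots,100$&$-103$&$+$ to $21$; $30:12$&$+$ to $-20$; $21:11$ $(83,91)$\\
$101$&$-20$&$-$ to $-103$; $21:10$ $(83,94)$&$-$ to $102$; $27:15$\\
$102$&$-21$&$-$ to $-103$; $16:6$ $(82,93)$&$+$ to $21$; $18:8$ $(42,81)$\\
$103,\dots,149$&$102$&$-$ to $-21$; $26:16$ $(123,128)$&$-$ to $-21$; $26:4$
\end{tabular}
\end{center}

Bob wins every race and always leads by at least $10$. Hence the value is at least $10/42=5/21$.

\subsection{The upper bound}
Consider any weighted cycle of total weight $1$. It suffices that Alice collects at least $1/3$ or keeps Bob below $1/3$. Among all paths of weight at least $1/3$, let $A$ be one with the fewest vertices. If $|A|=1$, Alice starts there. Otherwise the inner vertices of $A$ weigh less than $1/3$, so the other path $J$ between the two ends of $A$ weighs more than $2/3$. Thus for one of these ends, say $u$, the first $\lceil|J|/2\rceil$ vertices of $J$ counted from $u$ weigh at least $1/3$. Alice starts at $u$.

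If Bob starts in $A$, she walks along $J$ and claims these vertices. If he starts outside $A$, she walks along $A$. Then either she claims all of $A$, or the two players meet head-on and the game ends. In the latter case Bob has no more vertices than Alice, and hence fewer than $|A|$. So his path weighs less than $1/3$.\qed

\section{Open Problems}\label{sec:open}

By Theorem~\ref{thm:cycle}, a weighted cycle can be worse for Alice than every weighted tree. We do not know whether either bound in that theorem is tight.

\begin{problem}
Determine the supremum of $\Delta(G,w)$ over all weighted cycles.
\end{problem}

On trees, the worst value is now known both for equal weights ($1/10$) and for arbitrary weights ($1/5$). It is natural to ask what happens in between.

\begin{problem}
For $\lambda>1$, determine the supremum of $\Delta(T,w)$ over all trees in which any two vertex weights differ by a factor of at most $\lambda$.
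\end{problem}

\end{document}
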